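# The Price of Truthful Epsilon Voting: A Sharp Phantom Bound and a Transition at Degree Four

Claude

*Autonomous unpublished manuscript*

***Abstract*—In epsilon voting, the users of a differentially private system elect its privacy parameter through a chooser mechanism that must itself be truthful and private. Kohli and Laskowski characterized the anonymous choosers in which each user names only a favorite value. We determine how well a chooser can follow a consensus of $n$ single-peaked, expected-utility users who may report entire utility functions. On a ballot of $k$ values with votes protected at level $\epsilon_C\le1$, following a consensus reliably takes $\Theta(k/\epsilon_C)$ users, against $O((\log k)/\epsilon_C)$ without truthfulness. We find the asymptotically exact constant for long ballots, even when the protection depends on the value elected. On an interval, for concave utilities with curvature between two fixed constants and peaks in the middle half, the least worst-case loss of a unanimous electorate has three regimes in $N=\epsilon_Cn$. It is $e^{-\Theta(N)}$ for quadratic or cubic utilities, $\Theta(N^{-8})$ for polynomials of any fixed degree at least four, and $\Theta(N^{-2})$ with no degree bound. The lower bounds need neither anonymity nor continuity of the chooser. They come from a decomposition that extends generalized randomized medians to mechanisms with full utility reports.**

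## I. Introduction

Anyone who deploys differential privacy [1] has to settle on a value of $\epsilon$, and the people whose data is at stake rarely have a say. Kohli and Laskowski [2] proposed to give them one. In $\epsilon$ voting, $n$ users send their preferences to a *chooser*, which selects one value from a ballot. The chooser should be truthful, so that nobody gains by lying. It should also be private, because a demand for strong protection can betray a secret.

Suppose that preferences are single-peaked and each user reports only a favorite value. Then the truthful and anonymous choosers are the generalized randomized medians, and privacy imposes linear constraints on their parameters [2]. This leaves two questions open. It does not say how many users are needed before the outcome responds to them. It also does not cover all mechanisms, since the revelation principle leads to reports of whole utility functions. Such reports can matter. They allow a chooser to run the election on a shortened ballot, for instance, or to exploit attitudes toward risk. We therefore ask:

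> *How closely can a truthful and private chooser follow its electorate, if it may ask the users anything about their preferences?*

Our first answer concerns a finite ballot and arbitrary single-peaked utilities. For unrestricted preferences, Kohli and Laskowski found that their randomized dictatorship needs $\phi_z=(e^{\lambda z}-1)^{-1}$ phantom votes at each value $z$, where $\lambda z$ is the privacy level when $z$ is elected. We show that the same numbers govern *every* truthful private chooser for single-peaked users. If a consensus on $z$ is followed with probability $c_z$, then

$$\sum_z\phi_zc_z\le n+\max_z\phi_z .$$

Up to lower-order terms, this is the only constraint (Theorem 2). The sum $\sum_z\phi_z$ is also, asymptotically, the width of the narrowest window of ranks around the median that a chooser can hit reliably (Theorem 3). Truthfulness thus changes the dependence on the length of the ballot from logarithmic to linear. Approximate privacy with $\delta$ much smaller than $1/n$ does not help.

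Our second answer shows what a designer gains from a model of the users' utilities. Let the ballot be an interval, and let utilities be concave, with curvature between two fixed constants and peaks in the middle half. Protect the votes at level $\epsilon_C\le 1$ and put $N=\epsilon_Cn\ge1$. Theorem 4 determines the smallest worst-case expected loss of an electorate whose members all have the same utility.

| Utilities | Private | Private and truthful |
|---|---|---|
| Polynomials of degree at most 2, or at most 3 | $e^{-\Theta(N)}$ | $e^{-\Theta(N)}$ |
| Polynomials of degree at most $d$, for fixed $d\ge4$ | $e^{-\Theta(N)}$ | $\Theta(N^{-8})$ |
| Twice continuously differentiable | $e^{-\Theta(N)}$ | $\Theta(N^{-2})$ |

In the first row, a private chooser can give every user, at every profile, the expected utility of an order statistic typically within $O(1/\epsilon_C)$ ranks of the median, up to an exponentially small error. The same holds when users weigh a common concave benefit from accuracy against a personal linear cost of privacy (Theorem 6).

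Section II reviews earlier work. Sections III and IV give the model and the decomposition behind our lower bounds. Section V treats finite ballots, Section VI treats polynomial utilities, and Section VII discusses the results. The longer proofs are in the appendices.

## II. Related Work

### A. Truthful and Private Mechanisms

McSherry and Talwar [3] observed that privacy gives approximate truthfulness. Exact truthfulness has been obtained with payments [4], and by restricting how users react to the outcome [5]. Neither tool is available here.

The closest constructions are those of Xiao [6] and Chen et al. [7], who apply a truthful rule to a noisy histogram. The median mechanism of [7] is truthful and purely private, and it adds on the order of $k/\epsilon_C$ fictitious votes on a ballot of $k$ values. Our lower bound shows that this linear dependence is unavoidable, and a variant of their mechanism attains the best constant.

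Much less noise suffices when incentives are ignored. Hillebrand et al. [8] show that a margin logarithmic in $k$ is necessary and sufficient to publish the winner of common voting rules. Under approximate privacy, the error of a median grows at most like $2^{O(\log^*k)}$ [9]. Fish et al. [10] study the welfare and fairness of private medians under distance costs.

Our constructions in Section VI borrow exponentially decaying rank weights and heavy-tailed noise from smooth sensitivity [11]. As in the $K$-norm mechanism [12], the noise is adapted to a convex body. The particular density comes from the classical characteristic function of a cone [13].

### B. Choosing Epsilon

We work in the framework of [2], including its privacy guarantee that depends on the value elected. That guarantee is a form of the ex-post privacy of Ligett et al. [14]. Personal privacy costs that are linear in $\epsilon$ appear in Ghosh and Roth [15] and in the welfare analysis of Abowd and Schmutte [16].

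### C. Social Choice Theory

Medians with phantom voters are due to Moulin [17]. Randomized versions have been characterized for ordinal rules that are unanimous or depend only on peaks [18], [19]. For cardinal reports on the unrestricted domain, Hylland's random dictatorship theorem also assumes unanimity [20]. A purely private chooser is never exactly unanimous, so these results do not settle our question. Filos-Ratsikas and Miltersen [21] discuss why lower bounds for general cardinal rules are difficult.

Our decomposition rests on the idea that one user's effect on the lottery is unchanged by certain moves of another. This idea appears in Gibbard [22], in the parallelogram argument of [2], and in the analysis of twice continuously differentiable rules by Barberà, Bogomolnaia and van der Stel [23]. We prove a local version that requires no continuity. Ties are resolved through the Steiner point of a convex set [24].

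## III. $\epsilon$ Voting Framework

### A. Voting Process

The ballot $B$ is either a finite set $\{\epsilon_1<\dots<\epsilon_k\}$ of positive numbers, with $k\ge2$, or a compact interval. For a function $P$ on $B$ and a lottery or signed measure $p$, we write $P\cdot p=\int P\,dp$. The lottery that is certain to give $z$ is $\delta^z$.

Each user reports a utility function from a domain $\mathcal U$ of continuous functions on $B$. A chooser is a map $g:\mathcal U^n\to\Delta(B)$. Throughout, we assume that $\mathbf u\mapsto P\cdot g(\mathbf u)$ is Borel measurable for each continuous $P$. Two profiles are *neighbors* if they differ in at most one report.

### B. Privacy and Anonymity

**Definition 1.** *A chooser is $(\epsilon_C,\delta)$-private if $g(\mathbf u)(S)\le e^{\epsilon_C}g(\mathbf u')(S)+\delta$ for all neighbors $\mathbf u,\mathbf u'$ and all Borel $S\subseteq B$. When $\delta=0$ it is $\epsilon_C$-private.*

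**Definition 2.** *Let $B$ be finite and let $\phi_z>0$ for $z\in B$. A chooser is $\phi$-private if, for all neighbors and all $z$,*

$$g(\mathbf u)_z\le(1+1/\phi_z)\,g(\mathbf u')_z .$$

The choice $\phi_z=(e^{\lambda z}-1)^{-1}$ gives the $(\lambda,B)$ differential privacy of [2]. The choice $\phi_z=(e^{\epsilon_C}-1)^{-1}$ gives $\epsilon_C$-privacy. We put

$$\Phi=\sum_z\phi_z,\qquad \phi^*=\max\{1,\max_z\phi_z\}.$$

A chooser is *anonymous* if permuting the reports does not change it. All of our constructions are anonymous, and none of our lower bounds assumes this.

### C. Example Chooser Mechanisms

Let user $i$'s *vote* $v_i$ be the smallest maximizer of her report, and let $r_z(v)$ count the votes that are at most $z$.

**Example 1.** A *quota rule* outputs the smallest $z$ with $r_z(v)\ge Q(z)$. Here $Q$ is nonincreasing and right-continuous, with $Q(\max B)\le n$. The $j$th smallest vote is a quota rule. So is the median of two order statistics and a constant.

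**Example 2.** Let $B$ be finite. Fix masses $m_z>0$ with sum $M$, and draw $Z$ from the Laplace density $\frac\gamma2e^{-\gamma|x|}$. The *phantom median* outputs the smallest $z$ with

$$r_z(v)+\sum_{y\le z}m_y\ge\frac{n+M}2+Z,$$

or $\max B$ if there is none. For each value of $Z$ this is a quota rule. If the right side were uniform on $[0,n+M]$, we would recover the randomized dictatorship with phantoms of [2].

## IV. User Model and Truthfulness

Users maximize expected utility. A utility is *single-peaked* if it is nondecreasing up to some point and nondecreasing after it.

**Definition 3.** *A chooser is truthful if $u_i\cdot g(u_i,\mathbf u_{-i})\ge u_i\cdot g(u_i',\mathbf u_{-i})$ for all $i$, $\mathbf u$ and $u_i'$.*

Any mechanism in which users have dominant strategies induces a truthful chooser with the same privacy guarantee, whatever its messages are. We apply Definition 3 to maps with signed values as well.

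**Lemma 1** (Moulin [17])**.** *Quota rules are truthful for single-peaked users.*

*Proof.* The outcome is at most $z$ exactly when $r_z(v)\ge Q(z)$. If the outcome $o$ exceeds $v_i$, a lie cannot raise $r_z$ for $v_i\le z<o$, so the outcome stays at least $o$. If $o<v_i$, a lie cannot lower $r_o$, so the outcome stays at most $o$. □

A general chooser may behave erratically where users are indifferent. We remove this behavior by perturbing the reports. Let $E$ be a finite-dimensional space of continuous functions on $B$ that contains the constants, and let $D\subseteq E$ be open. View lotteries as elements of the dual space $E^*$. Let $\xi_1,\dots,\xi_n\in E$ be independent, each with the same smooth, compactly supported density $\chi$. For $\mathbf u\in D^n$, define

$$g_\rho(\mathbf u)=\mathbb E\,g(u_1+\rho_1\xi_1,\dots,u_n+\rho_n\xi_n),\qquad \tilde g(\mathbf u)=\lim_{\rho_n\downarrow0}\cdots\lim_{\rho_1\downarrow0}g_\rho(\mathbf u).$$

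On a segment of utilities $u^\theta=u+\theta w$, we identify each report with its parameter $\theta$.

**Theorem 1.** *Let $g$ be truthful on $D^n$. Then $\tilde g$ exists everywhere on $D^n$ and is Borel. Suppose that $u^\theta\in D$ for $\theta^-\le\theta\le\theta^+$. Put*

$$f_j(\theta)=\tilde g(\theta^-,\dots,\theta^-,\theta,\theta^+,\dots,\theta^+),\qquad p^j=f_j(\theta^-),$$

*with $\theta$ in position $j$. For every increasing profile, meaning $\theta^-<\theta_1<\dots<\theta_n<\theta^+$,*

$$\tilde g(\theta_1,\dots,\theta_n)=p^n+\sum_{j=1}^n\big(f_j(\theta_j)-p^j\big).\tag{1}$$

The proof is in Appendix A. As in a generalized randomized median, the outcome is a base lottery plus one transfer per rank. Each transfer can be read off at a profile in which the other users are at the two extremes.

Because $\tilde g(\mathbf u)$ is a limit of averages of outcomes at nearby profiles, it acts on $E$ as a lottery. It also inherits every inequality $P\cdot g(\mathbf u)\le a\,P\cdot g(\mathbf u')+b$, with $P\in E$, that holds for all neighbors.

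**Corollary 1.** *In the setting of Theorem 1, let $(P_z)$ be finitely many nonnegative members of $E$ with $\sum_zP_z\le1$. Suppose that $P_z\cdot g(\mathbf u)\le(1+1/\phi_z)P_z\cdot g(\mathbf u')+\delta$ for all neighbors. Then any increasing profiles $\boldsymbol\theta^z$ satisfy*

$$\sum_z\phi_z\big(P_z\cdot\tilde g(\boldsymbol\theta^z)-n\delta\big)\le n+\max_z\phi_z .$$

*Proof.* The lotteries $f_j(\theta)$ and $p^j$ come from neighboring profiles. By (1),

$$\phi_z\big(P_z\cdot\tilde g(\boldsymbol\theta^z)-n\delta\big)\le\phi_zP_z\cdot p^n+\sum_{j=1}^nP_z\cdot p^j .$$

The lotteries $p^j$ do not depend on $z$. Now sum over $z$. □

We also need to know that a nearly unanimous electorate gets nearly the best outcome available. For $u\in E$, let $H(u)=\sup_{\mathbf u'\in D^n}u\cdot g(\mathbf u')$.

**Lemma 2.** *Let $g$ be truthful on $D^n$. If $\|u_i-u\|_\infty\le\tau$ for all $i$, then $u\cdot\tilde g(u_1,\dots,u_n)\ge H(u)-2n\tau$.*

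*Proof.* Start from any profile and replace its reports by $u_1,\dots,u_n$ in turn. Step $i$ does not lower $u_i\cdot g$, so it lowers $u\cdot g$ by at most $2\tau$. This proves the bound for $g$. Perturbing the $u_i$ and taking limits gives it for $\tilde g$. □

## V. Mechanisms Over Single-Peaked Preferences

In this section $B$ is finite. Define the *consensus probability* $c_z$ as the infimum of $g(\mathbf u)_z$ over profiles in which every user has unique peak $z$. Call $z$ an *$r$-median* if fewer than $(n+r)/2$ votes lie strictly below it and fewer than $(n+r)/2$ lie strictly above it. For $0<\beta<1$, let

$$\Psi_\beta(W)=W+5\sqrt{\phi^*W\ln(1/\beta)}+8\phi^*\ln(1/\beta).$$

**Proposition 1.** *For suitable parameters, the phantom median is truthful for single-peaked users, anonymous and $\phi$-private, and it outputs a $\Psi_\beta(\Phi)$-median with probability at least $1-\beta$.*

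*Proof.* Anonymity is clear, and truthfulness follows from Lemma 1. Let $L=\ln(1/\beta)$ and choose

$$\gamma=\min\Big\{\frac1{4\phi^*},\sqrt{\frac L{\phi^*\Phi}}\Big\},\qquad m_z=\phi_z(1+3\gamma\phi^*).$$

The values of $Z$ that elect $z$ form an interval of length at least $m_z$. Changing one vote moves each endpoint by at most one, and it cannot move them in opposite directions. The new interval therefore lies in the old one together with one adjacent unit interval.

The logarithm of the Laplace density is $\gamma$-Lipschitz. Hence the probability of that unit interval is at most $(e^\gamma-1)/(1-e^{-\gamma m_z})$ times that of the old interval. Privacy follows if $\gamma m_z\ge-\ln(1-x)$, where $x=\phi_z(e^\gamma-1)$. With $y=\gamma\phi^*\le1/4$, we have $x\le\phi_z\gamma(1+y)\le5y/4$, and so

$$-\ln(1-x)\le x(1+x)\le\phi_z\gamma(1+y)(1+5y/4)\le\gamma m_z .$$

At most $(n+M)/2+|Z|$ votes lie strictly on either side of the outcome, and $|Z|<L/\gamma$ with probability $1-\beta$. Finally, $M+2L/\gamma\le\Psi_\beta(\Phi)$. □

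**Theorem 2.** *(a) If a chooser is truthful and $\phi$-private on the single-peaked utilities, or just on the strictly concave ones, then*

$$\sum_z\phi_zc_z\le n+\max_z\phi_z .$$

*(b) Conversely, let $x\in[0,1]^B$ and suppose that $n\ge\Psi_\beta\big(\sum_z\phi_zx_z+\phi^*\big)$. Then some truthful, anonymous, $\phi$-private chooser on all single-peaked utilities has $c_z\ge(1-\beta)x_z$ for every $z$.*

*Proof.* (b) Consider the polytope of all $y\in[0,1]^B$ with $\sum_z\phi_zy_z=\sum_z\phi_zx_z$. Each vertex has at most one fractional coordinate. Write $x$ as a mixture of vertices and round the fractional coordinate at random. This gives a random set $S\subseteq B$ with $\Pr(z\in S)=x_z$ and $\sum_{z\in S}\phi_z\le\sum_z\phi_zx_z+\phi^*$.

Restrict the reports to $S$ and run the chooser of Proposition 1 on $S$. If $S$ is empty, output $\epsilon_1$. Truthfulness and privacy survive this mixture. When every vote is $z$, the only $r$-median with $r\le n$ is $z$, which gives the bound on $c_z$.

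(a) Take $E=\mathbb R^B$, and let $D$ be the open set of utilities whose successive slopes strictly decrease. It contains the segment $u^\theta(z)=\theta z-z^2/2$ for $0\le\theta\le\epsilon_k+1$.

Let $P_z$ be the indicator of $z$, and let $\boldsymbol\theta^z$ be an increasing profile with all entries close to $z$. At this profile and all nearby ones, every user has unique peak $z$. Hence $P_z\cdot\tilde g(\boldsymbol\theta^z)\ge c_z$. Apply Corollary 1 with $\delta=0$. □

**Theorem 3.** *Let $0<r\le n$. Suppose that a chooser is truthful and $\phi$-private on the strictly concave utilities, and that it outputs an $r$-median with probability at least $1-\beta$ at every profile. Then*

$$r>(1-\beta)\Phi-\phi^*-2 .$$

*In particular, if $n\ge\Phi$, $\beta\to0$ and $\phi^*\ln(1/\beta)=o(\Phi)$, then the best achievable $r$ for single-peaked users is $(1+o(1))\Phi$.*

*Proof.* Let $l=\lfloor(n-r)/2\rfloor$. Fix $l$ reports with peak $\epsilon_1$ and $l$ reports with peak $\epsilon_k$. This leaves a truthful private chooser for $n-2l<r+2$ users. If all of them have unique peak $z$, every other value has at least $n-l\ge(n+r)/2$ votes on one side. The smaller chooser therefore has $c_z\ge1-\beta$ for all $z$, and Theorem 2(a) gives the inequality. Proposition 1 gives the matching upper bound. □

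For example, a ballot of $k$ values in $[1,2]$ under $(\lambda,B)$ privacy, with $0<\lambda<1$, has $\Phi=\Theta(k/\lambda)$. Without truthfulness, one can score each value by the larger of its two side counts and use the exponential mechanism [3], which achieves $r=O(\ln(k/\beta)/\lambda)$.

**Corollary 2.** *Let $0<\epsilon_C,\delta\le1$. The least $n$ for which a truthful $(\epsilon_C,\delta)$-private chooser on single-peaked utilities can have $c_z\ge2/3$ for all $z$ is $\Theta(\min\{k/\epsilon_C,1/\delta\})$.*

*Proof.* Keeping $\delta$ in the proof of Theorem 2(a) gives $k(2/3-n\delta)\le1+2\epsilon_Cn$. Hence $n(\delta+2\epsilon_C/k)\ge1/6$. For the upper bound, use either Proposition 1 or the vote of a uniformly random user, which is $(0,1/n)$-private. □

## VI. Mechanisms Over Polynomial Preferences

Now let the ballot be an interval, relabeled affinely as $B=[-2,2]$, and let $\mu$ be the uniform lottery on it. Let $\mathcal U_\infty$ consist of the $C^2$ utilities with $1\le-u''\le3$ on $B$ whose peak $t(u)$ lies in $[-1,1]$. These satisfy $|u'|\le9$ and $\max u-\min u\le14$. Let $\mathcal U_d$ consist of those that are polynomials of degree at most $d$.

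**Definition 4.** *The regret of a chooser on $\mathcal U_d$ is*

$$\sup_{u\in\mathcal U_d}\big[\max u-u\cdot g(u,\dots,u)\big].$$

*Let $R_d$ be the infimum of the regret over truthful $\epsilon_C$-private choosers for $n$ users.*

**Theorem 4.** *Let $0<\epsilon_C\le1$ and $N=\epsilon_Cn\ge1$. There are absolute constants $c,C>0$, and constants $C_d$ depending only on $d$, such that*

$$\begin{aligned}ce^{-N}&\le R_d\le Ce^{-cN}&&\text{for }d=2,3,\\ cN^{-8}&\le R_d\le C_dN^{-8}&&\text{for }4\le d<\infty,\\ cN^{-2}&\le R_\infty\le CN^{-2}.\end{aligned}$$

*The upper bounds are attained by anonymous choosers. Without truthfulness, the first line holds for every $2\le d\le\infty$.*

The constructions use the fact that users with utilities in a space $E$ care about a lottery only through the expectations of members of $E$. The next theorem says that, at a cost depending on the dimension, privacy too needs to be checked only on $E$.

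**Theorem 5.** *Let $E$ be a $(d+1)$-dimensional space of continuous functions on $B$ that contains the constants. Let $m$ be a Borel map from profiles to $E^*$ with $1\cdot m=1$. Suppose that for every nonzero $P\ge0$ in $E$ and all neighbors $\mathbf u,\mathbf u'$,*

$$P\cdot m(\mathbf u)>0,\qquad|P\cdot m(\mathbf u')-P\cdot m(\mathbf u)|\le\gamma\,P\cdot m(\mathbf u).\tag{2}$$

*Then there is a $(d+1)(d+3)\gamma$-private chooser $g$ with $P\cdot g=P\cdot m$ for all $P\in E$. The lottery $g(\mathbf u)$ depends only on $m(\mathbf u)$.*

When utilities lie in $E$, this chooser inherits truthfulness, anonymity and regret from $m$.

*Proof.* Let $K\subset E^*$ be the convex hull of the points $\delta^z$, and let $\mathcal C$ be the cone over $K$. For a strictly positive function $\ell\in E$, put

$$Z(\ell)=\int_{\mathcal C}e^{-\ell\cdot x}\,dx,$$

and let $X$ have density $e^{-\ell\cdot x}/Z(\ell)$ on $\mathcal C$.

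The first condition in (2) puts $m$ in the interior of $\mathcal C$. For each such $m$ there is a unique $\ell$ with $\mathbb EX=m$, and it depends smoothly on $m$ (see [13, Section I.3]). Indeed, the Hessian of $\ell\cdot m+\ln Z(\ell)$ is the covariance of $X$, and this function tends to infinity both at the boundary of its domain and as $\|\ell\|\to\infty$. Since $Z$ is homogeneous of degree $-(d+1)$, we have $\ell\cdot m=d+1$.

Draw $x$ from the probability density $(1\cdot x)e^{-\ell\cdot x}/Z(\ell)$, and put $\xi=x/(1\cdot x)\in K$. Then $\mathbb E\xi=m$. Integrating along rays shows that the density of $\xi$ is a fixed constant times

$$(\ell\cdot\xi)^{-(d+2)}/Z(\ell).\tag{3}$$

Now move $m$ linearly from $m(\mathbf u)$ to $m(\mathbf u')$ in unit time. Applying (2) in both directions gives $|P\cdot\dot m|\le\gamma P\cdot m$ along the path, for all $P\ge0$ in $E$. Put $a=\max_z|\dot\ell(z)|/\ell(z)$. The functions $a\ell\pm\dot\ell$ are nonnegative, so

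$$\operatorname{Var}(\dot\ell\cdot X)=-\dot\ell\cdot\dot m\le\gamma a\,\ell\cdot m=\gamma a(d+1).$$

For a bound in the other direction, condition on the line through $X$ parallel to $\delta^z$. This line meets $\mathcal C$ in a half-line, along which $X$ is exponential with rate $\ell(z)$. The variance is therefore at least $\dot\ell(z)^2/\ell(z)^2$ for every $z$. It follows that $a\le\gamma(d+1)$.

Also $\frac d{dt}\ln Z=-\dot\ell\cdot m=\ell\cdot\dot m$, which is at most $\gamma(d+1)$ in absolute value. The logarithm of (3) thus changes by at most $(d+2)(d+1)\gamma+(d+1)\gamma$. This is the claimed privacy bound for $\xi$.

Finally, list the simplices whose vertices are points $\delta^z$ with $z$ in a countable dense subset of $B$. They cover the relative interior of $K$. Take the first one containing $\xi$ and output one of its vertices, with the barycentric coordinates of $\xi$ as probabilities. This step preserves both privacy and the mean. □

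For some spaces, an order statistic near the median already satisfies (2).

**Lemma 3.** *Let $E$ be the polynomials of degree at most three, or the span of $1$, $z$ and a continuous strictly concave function $\alpha(z)$. Let $P\in E$ be nonnegative on $B$, and let $-1\le a\le t\le b\le1$. Then*

$$P(t)\le3\big(P(a)+P(b)\big)\qquad\text{and}\qquad P(t)\le C\,P\cdot\mu,$$

*where $C$ is an absolute constant.*

*Proof.* By the theorem of Lukács [25, Theorem 1.21.1], a cubic that is nonnegative on $B$ has the form $(2+z)s_1(z)^2+(2-z)s_2(z)^2$ with $s_1,s_2$ affine. Lower degrees follow by taking limits. Each $s_i^2$ is convex, and the factors $2\pm z$ lie between 1 and 3 on $[-1,1]$. This gives the first inequality. The second follows from the equivalence of norms.

In the other space, $P$ is convex or concave. If it is convex, then $P(t)\le\max\{P(a),P(b)\}$ and $P(t)\le\frac12\int_{t-1}^{t+1}P$. If it is concave, then $P(a)\ge\frac{a+2}{t+2}P(t)$ and $\int_BP\ge2P(t)$. □

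**Theorem 6.** *Let $E$ be as in Lemma 3, and let utilities be the strictly concave members of $E$ with peaks in $[-1,1]$. There is an absolute constant $c>0$ with the following property. Let $\epsilon_C\le1$, put $\kappa=c\epsilon_C$, and suppose that $\kappa n\ge4$. Then some truthful, anonymous, $\epsilon_C$-private chooser gives every member of $E$, at every profile, the same expectation as*

$$m=(1-\eta)\sum_{j=1}^n\pi_j\delta^{t_{(j)}}+\eta\mu .$$

*Here $t_{(j)}$ is the $j$th smallest peak, $\eta=e^{-\kappa n/2}$, and the probabilities $\pi_j$ are proportional to $e^{-\kappa|j-(n+1)/2|}$.*

*Proof.* The map $m$ is anonymous, and it is truthful by Lemma 1. By Theorem 5, it is enough to prove (2) with $\gamma=O(\kappa)$ for small $\kappa$. Positivity comes from the term $\eta\mu$.

Fix $P\ge0$. Let one user have peak $t$, and let $s_1\le\dots\le s_{n-1}$ be the other peaks. Put $S=\sum_{j<n}\pi_jP(s_j)$, which does not depend on $t$. If $t$ has rank $l$, then

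$$\Big|\sum_j\pi_jP(t_{(j)})-S\Big|\le(e^\kappa-1)S+\pi_lP(t).$$

Let $h=\lceil1/\kappa\rceil$. If $h<l\le n-h$, Lemma 3 gives $P(t)\le3(P(s_{l-i})+P(s_{l+i-1}))$ for $i=1,\dots,h$. Averaging over $i$ yields $\pi_lP(t)\le3e^2\kappa S$.

For the remaining ranks, the normalizing sum of the weights is at least $1/(e\kappa)$, so $\pi_l\le e^3\kappa\eta$. Lemma 3 then gives $\pi_lP(t)=O(\kappa)\,\eta P\cdot\mu$.

In both cases $P\cdot m$ is within a factor $1\pm O(\kappa)$ of $(1-\eta)S+\eta P\cdot\mu$, whatever the user reports. This proves (2). □

Lemma 3 fails in degree four, because $(z-a)^2(z-b)^2$ is nonnegative and vanishes at two points. Its expectation measures how far a lottery strays from two opposing camps at $a$ and $b$. A user between the camps can be hidden only if the lottery already strays. Appendix C turns this observation into a lower bound for all choosers.

*Proof of Theorem 4.* A constant chooser has regret at most 14, so we may assume that $N$ is large when proving upper bounds.

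*Degrees two and three.* The chooser of Theorem 6 has regret at most $14\eta$. For the lower bound, suppose that everyone reports $-(z+1)^2$. Either the regret is at least $1/2$, or the outcome is at most 0 with probability at least $1/2$. In the latter case this event has probability at least $e^{-N}/2$ when everyone reports $-(z-1)^2$. The regret is thus at least $e^{-N}/2$.

This lower bound does not use truthfulness and holds for all $d\ge2$. If truthfulness is dropped, the upper bound also extends to all $d$. Replace each report $u$ by $-(z-t(u))^2$, and use $\max u-u(z)\le\frac32(z-t(u))^2$.

*No degree bound.* Run the phantom median on $k$ equally spaced points from $-1$ to $1$, with $\beta=k^{-2}$. Here $\Psi_\beta(\Phi)=O(k/\epsilon_C)$, so we can take $k=\Theta(N)$ with $\Psi_\beta(\Phi)\le n$. A unanimous electorate gets its favorite grid point with probability at least $1-k^{-2}$. Its regret is $O(k^{-2})$.

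Conversely, take a truthful private chooser with regret $R$, and let $k=\lceil6N\rceil$. Choose points $y_1,\dots,y_k\in[-\frac12,\frac12]$ spaced $1/k$ apart. Choose smooth functions $0\le P_i\le1$ with disjoint supports, where $P_i=1$ within $1/(4k)$ of $y_i$. Let $E$ be spanned by these functions and $1,z,z^2$. Let

$$D=\{u\in E:\ 1<-u''<3\text{ on }B,\ |t(u)|<1\}.\tag{4}$$

This open set contains the segment $u^\theta(z)=2\theta z-z^2$ for $|\theta|\le3/4$. We have

$$1-P_i\le16k^2(z-y_i)^2=16k^2(\max u^{y_i}-u^{y_i}).$$

By Lemma 2, $P_i\cdot\tilde g\ge1-16k^2R-o(1)$ along increasing profiles whose entries all tend to $y_i$. Corollary 1 now gives

$$k(1-16k^2R)\le1+n(e^{\epsilon_C}-1)\le3N.$$

Hence $R\ge1/(32k^2)$.

*Degrees $4\le d<\infty$.* The upper bound is proved in Appendix B and the lower bound in Appendix C. □

## VII. Discussion

A designer who knows only that preferences are single-peaked should keep the ballot short. Each value that users can reliably elect uses up about $\phi_z$ of them, and no richer form of report avoids this cost. Under $(\lambda,B)$ privacy the smallest values are the most expensive to offer. A designer who trusts a model of the form $\alpha(z)-\theta z$, with peaks away from the ends of the ballot, can offer a continuum of values with exponentially small regret. Theorem 4 shows that such an advantage depends on the model: it holds for cubic utilities and is lost for quartic ones.

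These conclusions have limits. As in [2], users value the elected parameter and bear no separate cost for what their report reveals. Theorem 1 describes the regularized chooser along segments, and is not a classification of choosers at all profiles. Theorem 4 measures loss at unanimous profiles. This makes its lower bounds strong, but its $N^{-8}$ upper bound makes no claim about the welfare of divided electorates. The choosers obtained from Theorem 5 match expected utilities only, so they may elect a value outside the range of the peaks. We have not analyzed their running time, or the way in which the exponent moves from 8 to 2 when the degree grows with $N$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *TCC*, 2006.

[2] N. Kohli and P. Laskowski, "Epsilon voting: Mechanism design for parameter selection in differential privacy," in *IEEE Symposium on Privacy-Aware Computing*, 2018.

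[3] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *FOCS*, 2007.

[4] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *FOCS*, 2012.

[5] K. Nissim, R. Smorodinsky, and M. Tennenholtz, "Approximately optimal mechanism design via differential privacy," in *ITCS*, 2012.

[6] D. Xiao, "Is privacy compatible with truthfulness?" in *ITCS*, 2013.

[7] Y. Chen, S. Chong, I. A. Kash, T. Moran, and S. Vadhan, "Truthful mechanisms for agents that value privacy," *ACM Transactions on Economics and Computation*, vol. 4, no. 3, 2016.

[8] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath, "Decisive margins in differentially private voting," arXiv:2608.18772, 2026.

[9] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, "Differentially private release and learning of threshold functions," in *FOCS*, 2015.

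[10] S. Fish, Y. A. Gonczarowski, J. Z. Tang, and S. Vadhan, "Tradeoffs in privacy, welfare, and fairness for facility location," arXiv:2604.10443, 2026.

[11] K. Nissim, S. Raskhodnikova, and A. Smith, "Smooth sensitivity and sampling in private data analysis," in *STOC*, 2007.

[12] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *STOC*, 2010.

[13] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[14] K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu, "Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM," in *NIPS*, 2017.

[15] A. Ghosh and A. Roth, "Selling privacy at auction," in *ACM EC*, 2011.

[16] J. M. Abowd and I. M. Schmutte, "An economic analysis of privacy protection and statistical accuracy as social choices," *American Economic Review*, vol. 109, no. 1, 2019.

[17] H. Moulin, "On strategy-proofness and single peakedness," *Public Choice*, vol. 35, no. 4, 1980.

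[18] L. Ehlers, H. Peters, and T. Storcken, "Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences," *Journal of Economic Theory*, vol. 105, 2002.

[19] H. Peters, S. Roy, A. Sen, and T. Storcken, "Probabilistic strategy-proof rules over single-peaked domains," *Journal of Mathematical Economics*, vol. 52, 2014.

[20] B. Dutta, H. Peters, and A. Sen, "Strategy-proof cardinal decision schemes," *Social Choice and Welfare*, vol. 28, 2007.

[21] A. Filos-Ratsikas and P. B. Miltersen, "Truthful approximations to range voting," arXiv:1307.1766, 2013.

[22] A. Gibbard, "Straightforwardness of game forms with lotteries as outcomes," *Econometrica*, vol. 46, 1978.

[23] S. Barberà, A. Bogomolnaia, and H. van der Stel, "Strategy-proof probabilistic rules for expected utility maximizers," *Mathematical Social Sciences*, vol. 35, 1998.

[24] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

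[25] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

## Appendix A: Proof of Theorem 1

Steps 1 and 2 apply to any bounded, Borel, truthful map from $D^n$ to $E^*$. Fix two users $i\ne j$ and the reports of all the others. Let $f(s,x)$ be the outcome when $i$ reports $u^s$ and $j$ reports $x\in D$. Define

$$V(s,x)=\sup_{x'\in D}x\cdot f(s,x').$$

This function is convex and Lipschitz in $x\in E$, uniformly in $s$. For $x\in D$, truthfulness gives $V(s,x)=x\cdot f(s,x)$, so $f(s,x)$ is a subgradient at $x$.

Fix parameters $s_0<s_1<t_0<t_1$ on the segment and a direction $\xi\in E$. Put

$$Q(s,t,\tau)=\frac{V(s,u^t+\tau\xi)-V(s,u^t)}\tau,\qquad\kappa(s)=\frac{t_1-s}{t_0-s}.$$

By convexity, $Q$ is nondecreasing in $\tau>0$. We write $Q(s,t,0)$ for its limit at 0. On $[s_0,s_1]$, the function $\kappa$ exceeds 1 and has positive derivative.

**Step 1: Compare the effect of user $i$ at two reports of user $j$.**

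Take $s<s'$ in $[s_0,s_1]$. Put $\Delta(x)=V(s',x)-V(s,x)$ and $e(x)=f(s',x)-f(s,x)$. Truthfulness for $i$ gives

$$u^s\cdot e(x)\le0\le u^{s'}\cdot e(x).\tag{5}$$

For $c\in\{s,s'\}$ and $\tau\ge0$, define

$$F_c(\tau)=\frac{\Delta(u^{t_1}+\kappa(c)\tau\xi)}{\kappa(c)}-\Delta(u^{t_0}+\tau\xi).$$

The two arguments are the endpoints of the segment

$$x_r=u^c+r(u^{t_0}+\tau\xi-u^c),\qquad1\le r\le\kappa(c).$$

For small $\tau$ this segment lies in $D$, uniformly in $c$. The function $r\mapsto\Delta(x_r)=x_r\cdot e(x_r)$ is Lipschitz. By the subgradient property, its derivative is $(x_r-u^c)\cdot e(x_r)/r$ for almost every $r$. Differentiating $\Delta(x_r)/r$ and integrating gives

$$F_c(\tau)=-\int_1^{\kappa(c)}u^c\cdot e(x_r)\,\frac{dr}{r^2}.$$

By (5), $F_s(\tau)\ge0\ge F_{s'}(\tau)$. Inequality (5) also gives $|u^c\cdot e|\le(s'-s)\,w\cdot e$. At $\tau=0$, this yields

$$|F_c(0)|\le\frac{s'-s}{t_0-s_1}\big(\Delta(u^{t_1})-\Delta(u^{t_0})\big).\tag{6}$$

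**Step 2: Show that**

$$Q(s_1,t_1,0)-Q(s_0,t_1,0)=Q(s_1,t_0,0)-Q(s_0,t_0,0).\tag{7}$$

Fix a small $\tau>0$. Take a partition $s_0=r_0<\dots<r_M=s_1$ of mesh $\nu$, and write $\kappa_l=\kappa(r_l)$. The last factor in (6) is nonnegative and telescopes over the cells. Hence the quantities $|F_c(0)|$ sum to $O(\nu)$. In each cell $[s,s']$,

$$\frac{F_c(\tau)-F_c(0)}\tau=Q(s',t_1,\kappa(c)\tau)-Q(s,t_1,\kappa(c)\tau)-Q(s',t_0,\tau)+Q(s,t_0,\tau).$$

Define

$$\Omega(\tau)=Q(s_1,t_1,\kappa(s_1)\tau)-Q(s_0,t_1,\kappa(s_0)\tau)-Q(s_1,t_0,\tau)+Q(s_0,t_0,\tau).$$

Sum over the cells, first with $c$ the left endpoint and then with $c$ the right endpoint. We obtain

$$\Omega(\tau)\ge\sum_l\big[Q(r_{l+1},t_1,\kappa_{l+1}\tau)-Q(r_{l+1},t_1,\kappa_l\tau)\big]-O(\nu/\tau),$$

$$\Omega(\tau)\le\sum_l\big[Q(r_l,t_1,\kappa_{l+1}\tau)-Q(r_l,t_1,\kappa_l\tau)\big]+O(\nu/\tau).$$

Every bracket is nonnegative, so letting $\nu\to0$ in the first line shows that $\Omega(\tau)\ge0$.

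For the second line, let $b(s,\tau)$ be the increase of the right derivative of $y\mapsto V(s,u^{t_1}+y\xi)$ between $y=0$ and $y=\kappa(s_1)\tau$. This function is bounded and Borel in $s$. For each $s$ it tends to 0 as $\tau\downarrow0$, since right derivatives of convex functions are right-continuous.

The slope over $[0,\kappa_{l+1}\tau]$ is a weighted average of the slopes over $[0,\kappa_l\tau]$ and $[\kappa_l\tau,\kappa_{l+1}\tau]$. The second weight is at most $\kappa_{l+1}-\kappa_l$. Hence the $l$th bracket in the second line is at most $(\kappa_{l+1}-\kappa_l)\,b(r_l,\tau)$.

Choose the interior values $\kappa_l$ from an equally spaced grid with a uniformly random shift. Take expectations and let the spacing tend to 0. This gives

$$0\le\Omega(\tau)\le\int_{s_0}^{s_1}b(s,\tau)\,\kappa'(s)\,ds.$$

Dominated convergence as $\tau\downarrow0$ proves (7).

**Step 3: Construct $\tilde g$ and transfer (7) to it.**

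Let $g^{(0)}=g$. Suppose that $g^{(j-1)}$ is bounded, Borel and truthful. Fix $\mathbf u_{-j}$ and let $V(x)=\sup_{x'\in D}x\cdot g^{(j-1)}(x',\mathbf u_{-j})$. Then $g^{(j-1)}(\cdot,\mathbf u_{-j})=\nabla V$ almost everywhere on $D$. Integration by parts gives

$$\int g^{(j-1)}(u_j+\rho\xi,\mathbf u_{-j})\chi(\xi)\,d\xi=-\int\frac{V(u_j+\rho\xi)-V(u_j)}\rho\,\nabla\chi(\xi)\,d\xi.$$

As $\rho\downarrow0$, this converges to

$$g^{(j)}(\mathbf u)=-\int V'(u_j;\xi)\,\nabla\chi(\xi)\,d\xi,\tag{8}$$

where $V'$ is the one-sided directional derivative.

The map $g^{(j)}$ is bounded and Borel. Averaging and limits preserve truthfulness for users other than $j$. For user $j$, we have $x\cdot g^{(j)}(x',\mathbf u_{-j})\le V(x)$ for all $x,x'\in D$. Equality holds at $x'=x$ by the continuity of $V$. So $g^{(j)}$ is truthful, and the induction continues. By bounded convergence, $g^{(n)}=\tilde g$.

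Formula (8) is linear in the directional derivative. Applying (7) to $g^{(j-1)}$ for every $\xi$ therefore gives

$$g^{(j)}(s_1,t_1)-g^{(j)}(s_0,t_1)=g^{(j)}(s_1,t_0)-g^{(j)}(s_0,t_0).\tag{9}$$

The displayed arguments are the reports of $i$ and $j$, and all other reports are arbitrary members of $D$. If $i<j$, the later stages average only over those other reports. Hence (9) holds for $\tilde g$ whenever $i<j$.

**Step 4: Deduce the decomposition.**

Start with every user at $\theta^-$, where the outcome is $p^n$. Raise the users to their values $\theta_i$ in the order $n,n-1,\dots,1$.

When user $i$ moves, the users before her are at $\theta^-$, and each user $j>i$ is at $\theta_j>\theta_i$. Apply (9) with $(s_0,s_1,t_0,t_1)=(\theta^-,\theta_i,\theta_j,\theta^+)$ for each $j>i$ in turn. It shows that the effect of $i$'s move would be the same if all these users were at $\theta^+$. That effect is $f_i(\theta_i)-p^i$. Summing over $i$ proves (1). □

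## Appendix B: Proof of the Upper Bound in Theorem 4 for $4\le d<\infty$

Constants in this appendix may depend on $d$. We build a truthful map that satisfies (2), and then apply Theorem 5. The map spreads out the lottery in proportion to the users' disagreement, at little cost when they agree.

Throughout, $P$ is a polynomial of degree at most $d$ that is nonnegative on $B$, scaled so that $\max_BP=1$. By the equivalence of norms, its derivatives are bounded by a constant, and $P\cdot\mu\ge c_d$ for some $c_d>0$.

**Step 1: Bound $P$ on an interval.**

For $I=[a,b]\subseteq[-1,1]$ and $T\ge1$, we claim that

$$\max_IP\le CT\Big(P(a)+P(b)+\int_IP+T^{-4}|I|\Big).\tag{10}$$

If $|I|\ge1/T$, this follows from $\max_IP\le C|I|^{-1}\int_IP$, which is the equivalence of norms after rescaling.

Suppose that $0<|I|<1/T$. On the concentric interval of twice the length, which lies in $B$, the polynomial $P$ is within $C|I|^4$ of its cubic Taylor polynomial. Adding $C|I|^4$ makes that cubic nonnegative there. Lemma 3, rescaled, gives $\max_IP\le C(P(a)+P(b)+|I|^4)$. Since $|I|^4\le T^{-3}|I|$, inequality (10) follows. The case $|I|=0$ is trivial.

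Also, $P(x+s)+P(x-s)\le2P(x)+Cs^2$ for $|x|,|s|\le1$. Since $P\ge0$,

$$P(x+s)\le2P(x)+Cs^2.\tag{11}$$

**Step 2: Construct truthful components.**

Put $A=11/c_d$, and fix $0<\sigma_0\le1/28$ with $A\sigma_0^2\le1/2$. For $|\sigma|\le\sigma_0$ and $t\in B$, define the signed measure

$$\Lambda_\sigma(t)=\delta^t+\sigma\int_0^t(\mu-\delta^s)\,ds,$$

which has total mass one. For $u\in\mathcal U_d$, the function $t\mapsto u\cdot\Lambda_\sigma(t)$ has first derivative $u'(t)+\sigma(u\cdot\mu-u(t))$ and second derivative $u''(t)-\sigma u'(t)<0$. It therefore has a unique peak $t^\sigma(u)$. Since $-u''\ge1$, this peak is within $14|\sigma|$ of $t(u)$.

Now take $0<\sigma\le\sigma_0$ and a rank $j\le n/2$. We use the following quantities.

- Let $a_j$ and $b_j$ be the $j$th smallest and $j$th largest of the peaks $t(u_i)$, and let $I_j=[a_j,b_j]$.
- Let $a_j^-$ be the $j$th smallest of the $t^{-\sigma}(u_i)$, and let $b_j^+$ be the $j$th largest of the $t^\sigma(u_i)$.
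- Let $\nu_j$ be the law of the median of $a_j$, $b_j$ and a draw from $\mu$.

Define

$$m_{j,\sigma}=\frac{1-A\sigma^2}3\Big(\Lambda_{-\sigma}(a_j^-)+\Lambda_\sigma(b_j^+)+\nu_j\Big)+A\sigma^2\mu.$$

Each of the first two terms is an order statistic on a curve along which users are single-peaked. The third is a mixture of quota rules. By Lemma 1, $m_{j,\sigma}$ is truthful. It is also anonymous.

Suppose that everyone reports $u$, with peak $t$. Then $\nu_j=\delta^t$. The first two terms together are worth at least $u\cdot(\Lambda_{-\sigma}(t)+\Lambda_\sigma(t))=2u(t)$. The regret of $m_{j,\sigma}$ is therefore at most $14A\sigma^2$.

**Step 3: Bound each component from below.**

We have

$$P\cdot\nu_j=\frac{a_j+2}4P(a_j)+\frac14\int_{I_j}P+\frac{2-b_j}4P(b_j).$$

The points $a_j^-,b_j^+$ are within $14\sigma$ of $a_j,b_j$, and $|P\cdot\mu-P|\le1$. Hence

$$P\cdot\big(\Lambda_{-\sigma}(a_j^-)+\Lambda_\sigma(b_j^+)\big)\ge\sigma\int_{a_j^-}^{b_j^+}(P\cdot\mu-P)\ge c_d\sigma|I_j|-\sigma\int_{I_j}P-28\sigma^2.$$

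The term $\nu_j$ absorbs the negative integral, and $A\sigma^2P\cdot\mu\ge11\sigma^2$ absorbs $28\sigma^2/3$. We conclude that

$$P\cdot m_{j,\sigma}\ge c\Big(P(a_j)+P(b_j)+\int_{I_j}P+\sigma|I_j|+\sigma^2\Big)>0.\tag{12}$$

**Step 4: Mix the components and verify (2).**

Let $n_0$ be a positive integer, to be chosen in Step 5. Put $n_l=2^ln_0$ and $\sigma_l=2^{-4l}\sigma_0$. Let $L$ be the largest index with $4n_L\le n$. Let $m_l$ be the average of $m_{j,\sigma_l}$ over $n_l<j\le2n_l$. Define

$$m=\sum_{l=0}^L\pi_lm_l,$$

where the probabilities $\pi_l$ are proportional to $2^{9l}$.

Up to an additive constant, $P\cdot m_{j,\sigma}$ is a sum of four functions, evaluated at $a_j^-$, $b_j^+$, $a_j$ and $b_j$ respectively. These functions do not depend on $j$, and each has derivative at most $|P'|+\sigma$ in absolute value.

Now change one report. In each list of peaks, the old and new order statistics interlace, so the order statistics move across intervals with disjoint interiors. For the ranks used by $m_l$, these intervals lie in the $14\sigma_l$-neighborhood $I^+$ of the original interval $I_{n_l}$. The change in $P\cdot m_l$ is therefore at most

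$$\frac C{n_l}\int_{I^+}(|P'|+\sigma_l)\le\frac C{n_l}\Big(\max_{I_{n_l}}P+\sigma_l|I_{n_l}|+\sigma_l^2\Big).\tag{13}$$

Here we used (11) and the fact that $P$ has at most $d$ monotone pieces.

Suppose that $l\ge1$. Every rank $j$ used by $m_{l-1}$ has $I_j\supseteq I_{n_l}$. By (10) with $T=2^l$ and by (12), the last factor in (13) is at most $C2^lP\cdot m_{j,\sigma_{l-1}}$. Averaging over these $j$ bounds (13) by $(C/n_0)P\cdot m_{l-1}$.

For $l=0$, the last factor in (13) is bounded by a constant, and $P\cdot m_0\ge c\sigma_0^2$. So (13) is at most $(C/n_0)P\cdot m_0$.

Since $\pi_l=2^9\pi_{l-1}$, summing over $l$ proves (2) for $m$ with $\gamma=C/n_0$.

**Step 5: Compute the regret.**

Take $n_0=\lceil C'/\epsilon_C\rceil$, with $C'$ large enough that $(d+1)(d+3)\gamma\le\epsilon_C$. For large $N$, the index $L$ exists and $2^L>n/(8n_0)\ge cN$. Theorem 5 gives a truthful, anonymous, $\epsilon_C$-private chooser whose regret is at most

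$$14A\sum_{l=0}^L\pi_l\sigma_l^2\le C\,2^{-9L}\sum_{l=0}^L2^l\le C_dN^{-8}.\qquad\square$$

## Appendix C: Proof of the Lower Bound in Theorem 4 for $4\le d<\infty$

Let $g$ be truthful and $\epsilon_C$-private, with regret $R\le14$. Let $E$ be the polynomials of degree at most four, and restrict $g$ to the open set $D$ defined by (4). All constants in this appendix are absolute.

Write $u=q+\theta w$, where $w(z)=z$ and $q$ has no linear term. Then $u\in D$ exactly when $q$ belongs to the open set $\mathcal Q=\{q:1<-q''<3\text{ on }B\}$ and $\theta=-q'(t)$ for some $|t|<1$. In that case $t=t(u)$. For fixed $q$, the peak is a smooth increasing function of $\theta$, and we use it to label reports.

For each $q$, apply Theorem 1 to the segment with peaks from $-3/4$ to $3/4$. Put $a_j=f_j-p^j$, adding $p^n$ when $j=1$. These are bounded Borel functions on $D'=\{u\in D:|t(u)|<3/4\}$. For fixed $q$ and increasing peaks,

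$$\tilde g(t_1,\dots,t_n)=\sum_ja_j(t_j).\tag{14}$$

Let $A_j=a_1+\dots+a_j$ and $G=A_n$. Fix $0<h\le1/8$, and define the nonnegative quartics

$$P_y(z)=\big((z-y)^2-h^2\big)^2,\qquad|y|\le1/2.$$

**Step 1: Apply privacy to a user between two camps.**

Fix $q$. Translation is continuous in $L^1$. Hence there is a sequence $\tau\downarrow0$ along which $a_i(t+l\tau)\to a_i(t)$ for almost every $t$, for all $i$ and all integers $|l|\le n$.

At such a point $t$, equation (14) and Lemma 2 show that $G(t)$ acts as a lottery and that $u\cdot G(t)\ge\max u-R$, where $u$ is the report with peak $t$. The critical points of $P_y$ are $y$ and $y\pm h$. If $t$ is one of these, then $|P_y-P_y(t)|\le C(\max u-u)$ on $B$. For almost every $y$, we therefore have

$$|P_y\cdot G(y)-h^4|\le CR,\qquad|P_y\cdot G(y\pm h)|\le CR.\tag{15}$$

Place each user $i<j$ at $y-h-(j-i)\tau$ and each user $i>j$ at $y+h+(i-j)\tau$. Compare the reports $y$ and $y-h$ of user $j$. Privacy, equation (14) and the bound $e^{\epsilon_C}-1\le2\epsilon_C$ give, in the limit and for almost every $y$,

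$$P_y\cdot\big(a_j(y)-a_j(y-h)\big)\le2\epsilon_C\,P_y\cdot\big(G(y+h)-A_j(y+h)+A_j(y-h)\big).\tag{16}$$

**Step 2: Average over the location of the camps.**

Fix a smooth probability density $\omega$ with compact support in $(-\frac12,\frac12)$. Fix a smooth function $\zeta$ with compact support in $\mathcal Q$ and $\int\zeta^2\,dq=1$. Sum (16) over $j$, use (15), and integrate against $\omega(y)\zeta(q)^2$. Since $N\ge1$, we obtain

$$h^4\le CNR+2N\max_j|T_j|,\tag{17}$$

where

$$T_j=\iint\omega(y)\zeta(q)^2\,P_y\cdot\big(A_j(y+h)-A_j(y-h)\big)\,dy\,dq.$$

Let $\psi$ be a fixed smooth function with compact support in $(-\frac34,\frac34)$ that equals 1 on $[-\frac58,\frac58]$. Define

$$Q_t=\int_{t-h}^{t+h}\omega(y)P_y\,dy,\qquad X(u)=\zeta(q)Q_{t(u)},\qquad Y(u)=\zeta(q)\psi(t(u))\,w.$$

Both $X$ and $Y$ are smooth $E$-valued functions with compact support in $D'$. Write $du=dq\,d\theta$. Since $\partial_tQ_t=\omega(t+h)P_{t+h}-\omega(t-h)P_{t-h}$, a change of variables gives

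$$T_j=-\int\partial_\theta(\zeta X)\cdot A_j\,du.\tag{18}$$

**Step 3: Express $T_j$ through a positive semidefinite form.**

In each report separately, $g$ is a subgradient of a convex function. The derivative $J_i$ of the smooth map $g_\rho$ in its $i$th argument is therefore a symmetric positive semidefinite bilinear form on $E$.

For small $\tau>0$, let $s_1,\dots,s_n$ be independent, where $s_i$ has a smooth density with compact support in $((i-1)\tau,i\tau)$. Put $U(u,s)=(u+s_1w,\dots,u+s_nw)$. On the span of $X$ and $Y$, define

$$\mathcal B_i(Z,Z')=\mathbb E_s\int J_i(U(u,s))\,[Z(u),Z'(u)]\,du,\qquad\mathcal B=\sum_{i=1}^n\mathcal B_i.$$

These forms are positive semidefinite, so the Cauchy–Schwarz inequality gives

$$\Big(\sum_{i\le j}\mathcal B_i(X,Y)\Big)^2\le\mathcal B(X,X)\,\mathcal B(Y,Y).\tag{19}$$

In what follows, limits are taken first in $\rho$, in the order that defines $\tilde g$, and then as $\tau\downarrow0$.

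Since $\psi=1$ on the support of $X$,

$$\mathcal B_i(X,Y)=\mathbb E_s\int\zeta X\cdot\partial_{s_i}g_\rho(U(u,s))\,du.$$

Integrate by parts in $s_i$ and take the limit in $\rho$. By (14), $\tilde g(U(u,s))=\sum_la_l(u+s_lw)$. The terms with $l\ne i$ vanish, because they are integrated against the derivative of the density of $s_i$. Translating $u$ and integrating by parts again leaves

$$-\mathbb E_s\int\partial_\theta(\zeta X)(u-s_iw)\cdot a_i(u)\,du.$$

Let $\tau\downarrow0$ and compare with (18). The left side of (19) tends to $T_j^2$.

**Step 4: Bound the form by the regret.**

The sum $\sum_iJ_i(U(u,s))$ is the derivative of $u\mapsto g_\rho(U(u,s))$. For $Z\in\{X,Y\}$, integration by parts in linear coordinates on $E$ gives

$$\mathcal B(Z,Z)=-\mathbb E_s\int\sum_{a,b}\partial_b(Z_aZ_b)\,g_\rho(U(u,s))_a\,du.$$

The function $H$ of Lemma 2 is the support function of the closed convex hull of the range of $g$, and $\tilde g$ takes values in that set. By Lemma 2, every limit point of $\tilde g(U(u,s))$ as $\tau\downarrow0$ maximizes $u$ over this set. Wherever $H$ is differentiable, and hence almost everywhere, the only such point is $\nabla H(u)$. Dominated convergence and another integration by parts give

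$$\lim\mathcal B(Z,Z)=\int H\sum_{a,b}\partial_a\partial_b(Z_aZ_b)\,du.$$

On $D$, the function $H$ is within $R$ of the smooth function $M(u)=\max u=u(t(u))$. The second derivative of $M$ in a direction $P\in E$ is

$$\frac{P'(t(u))^2}{-u''(t(u))}\le P'(t(u))^2.$$

It follows that

$$\lim\mathcal B(Z,Z)\le\int\big(Z(u)'(t(u))\big)^2\,du+R\int\Big|\sum_{a,b}\partial_a\partial_b(Z_aZ_b)\Big|\,du,\tag{20}$$

where the prime differentiates the polynomial $Z(u)$ in $z$.

For $Z=Y$, the right side of (20) is bounded by a constant. For $Z=X$, write $Q_t=\int_{-h}^h\omega(t+x)P_{t+x}\,dx$. This shows that $X$ and its first two derivatives in $u$ are $O(h)$. Moreover,

$$Q_t'(t)=\int_{-h}^h4x(h^2-x^2)\,\omega(t+x)\,dx=O(h^5),$$

because $x(h^2-x^2)$ is odd and $\omega$ is Lipschitz. So (20) gives $\lim\mathcal B(X,X)\le C(h^{10}+Rh^2)$. By (19),

$$|T_j|\le C\big(h^5+h\sqrt R\big).$$

**Step 5: Choose the distance between the camps.**

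Substituting into (17) gives

$$h^4\le C_1N\big(R+h^5+h\sqrt R\big)$$

for an absolute constant $C_1\ge4$. Take $h=1/(2C_1N)$, which is at most $1/8$. The inequality becomes $h^4\le R/h+\sqrt R$. Hence $R\ge h^5/2$ or $R\ge h^8/4$. In both cases $R\ge h^8/4=cN^{-8}$. □
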